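\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\FDR{\mathrm{FDR}}
\def\FDP{\mathrm{FDP}}
\def\all{\mathrm{all}}
\def\sep{\mathrm{sep}}
\def\mF{\mathcal F}
\def\mI{\mathcal I}
\def\mR{\mathbb R}
\def\mX{\mathbb X}
\def\mY{\mathbb Y}
\def\bZ{\mathbf Z}
\def\1{\mathbf 1}
\def\ID{\mathrm I}
\def\Pr{\mathrm P}
\def\wt{\widetilde}

\begin{document}

\begin{center}
{\bf\Large Sharp Dimension Limits for Factor-Adjusted Multiple Testing When Normal Errors Share a Latent State}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we determine how many intercepts can be tested in the factor model of Lan and Du (2019) when the idiosyncratic errors are normal one at a time, but not jointly. The errors are independent and identically distributed over time, and the null errors are independent with mean zero given a latent state. They are therefore uncorrelated, and the null $p$-values, adjusted for the true factors, are exactly uniform. Let there be $N$ units and $T$ periods, with $\log N=T^{\hbar+o(1)}$ and $0<\hbar<1$, and apply the Benjamini--Hochberg procedure at level $\alpha<1/2$. For $t$-tests, under a minimum signal condition, the worst-case false discovery rate tends to $\alpha$ if $\hbar<3/4$ and to one if $\hbar>3/4$. The example behind the second limit has no signals, and it survives principal component estimation of the factors. For the oracle test with known variances, the corresponding breakdown exponent is $2/3$. Without the signal condition, control at the nominal level ends earlier, at $\hbar=2/3$ for $t$-tests and at $\hbar=1/2$ for the oracle, while the breakdown exponents are unchanged.\\

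\noindent{\bf Key Words:} Factor Model; False Discovery Rate; Latent State; Phase Transition; Uncorrelated Errors
\end{abstract}

\section{Introduction}

A search for skilled funds tests one intercept for each of many funds, and it is usually judged by its false discovery rate (FDR); see Barras et al.\ (2010). Fund returns move together. Lan and Du (2019) therefore removed observed and latent factors before testing, in the model
\begin{equation}\label{model}
Y_{ij}=\mu_i+\beta_i^\top X_j+\gamma_i^\top Z_j+\eta_{ij},\qquad i\le N,\quad j\le T.
\end{equation}
Their theory takes the errors $\eta_{1j},\ldots,\eta_{Nj}$ to be jointly normal, with correlations that satisfy
\begin{equation}\label{weak}
\textstyle\sum_{i\ne i'}|\rho_{ii'}|=O(N^{2-\delta})\quad\mbox{for some }\delta>0,
\end{equation}
and it allows $\log N=O(T^\hbar)$ for $\hbar<1/2$.

A linear adjustment removes correlation, and it is joint normality that turns the absence of correlation into independence. Yet the residuals of stock returns share a common volatility even when they are nearly uncorrelated (Herskovic et al., 2016). For a fixed number of funds, averaging over time removes such dependence. We ask for which $\hbar$ it still does so.

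To isolate this question, we keep every error exactly normal and use exact $p$-values. We let the null errors be independent with mean zero given an unobserved state, which may move their variances, skewnesses and higher moments. The null errors are then exactly uncorrelated. Table~\ref{tab} gives the limiting worst-case FDR of the procedure of Benjamini and Hochberg (1995), BH for short, over this class. Intercepts are called \emph{separated} if the nonzero ones are at least $8(\log N/T)^{1/2}$ error standard deviations in size.

\begin{table}[h]
\centering
\begin{tabular}{llcccc}\hline
Test & Intercepts & $0<\hbar<\frac12$ & $\frac12<\hbar<\frac23$ & $\frac23<\hbar<\frac34$ & $\frac34<\hbar<1$\\[2pt]\hline
Student & separated & $\alpha$ & $\alpha$ & $\alpha$ & $1$\\
Student & arbitrary & $\alpha$ & $\alpha$ & $(\alpha,\ \alpha\log\frac e\alpha]$ & $1$\\
Oracle & separated & $\alpha$ & $[\alpha,\ 2\alpha]$ & $1$ & $1$\\
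Oracle & arbitrary & $\alpha$ & $(\alpha,\ 2\alpha\log\frac e{2\alpha}]$ & $1$ & $1$\\[2pt]\hline
\end{tabular}
\caption{\textsl{Limiting worst-case FDR at level $\alpha<1/2$ under conditions (A1)--(A3) below. An interval contains both the lower and the upper limit.}}\label{tab}
\end{table}

The main result is the jump from $\alpha$ to one in the first row. For $\hbar>3/4$ we construct uncorrelated standard normal errors for which, although no fund has skill, exact $t$-tests select at least $N^{1/3}$ funds with probability tending to one. For $\hbar<3/4$, no member of the class with separated intercepts can push the limiting FDR above $\alpha$. The last row shows that, in this class, the exponent $1/2$ of Lan and Du is the exact limit of nominal FDR control for their oracle statistic.

The exponents have a common origin. At the critical values used by BH, the $m$-th conditional moment of the errors changes the logarithm of a null tail probability by a random amount of order $T^{1/2}(\log N/T)^{m/2}$. It thus becomes visible at $\hbar=1-1/m$. The oracle feels the moments $m\ge2$, and the $t$-test feels $m\ge3$. While just one moment is visible, a maximal inequality limits the damage. Two visible moments can be combined so that different critical values give nearly independent chances of a false rejection.

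Section 2 sets out the conditions and discusses related work. Section 3 states the results, and Section 4 lists what remains open. Complete proofs follow in the Supplementary Material.

\section{Methodology}

\subsection{Notation and conditions}

In \eqref{model}, the vectors $(X_j,Z_j)\in\mR^{p+r}$ are independent and identically distributed (i.i.d.), with a fixed law that has mean zero and a nonsingular covariance matrix. They are independent of the errors and of the states introduced next. Either of $p$ and $r$ may be zero. Let $\mI_0=\{i:\mu_i=0\}$, let $\mI_1$ be its complement, and let $N_0$ and $N_1$ be their sizes. We use the following conditions.
\begin{itemize}
\item[(A1)] There are states $F_j$, with values in any standard Borel space, such that $(F_j,\eta_{1j},\ldots,\eta_{Nj})$, $j\le T$, are i.i.d. Each $\eta_{ij}$ has the law $\mathbb N(0,\sigma_i^2)$, with $\sigma_i>0$.
\item[(A2)] Given $F_j$, the errors $\eta_{ij}$, $i\in\mI_0$, are independent with mean zero. The errors $\eta_{ij}$, $i\in\mI_1$, are functions of $F_j$.
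\item[(A3)] $T\to\infty$ and $\log N=T^{\hbar+o(1)}$ for a fixed $\hbar\in(0,1)$.
\item[(A4)] {\it Separation}: $|\mu_i|\ge8\sigma_i(\log N/T)^{1/2}$ for all $i\in\mI_1$.
\end{itemize}
Condition (A2) leaves the dependence among non-null funds free. It covers the case in which all $N$ errors are conditionally independent and centered, because the non-null errors can be added to the state. It implies that each null error is uncorrelated with every other error. If the errors were also jointly normal, BH would therefore have FDR exactly $\alpha N_0/N$. Condition (A4) is assumed only where stated. It includes the global null, and it follows from the conditions of the selection consistency theorem of Lan and Du (2019, Theorem 2).

\subsection{Two factor-adjusted procedures}

Let $\mY_i\in\mR^T$ collect the returns of fund $i$, and let $\mX$ and $\bZ$ have rows $X_j^\top$ and $Z_j^\top$. We label the two tests by the first conditional moment that they feel: $k=2$ for the oracle and $k=3$ for Student's test. Let $\Pi$ be the projection onto the columns of $\mX$ if $k=2$, and onto those of $(\mX,\bZ)$ if $k=3$. Put $Q=\mathbf I_T-\Pi$ and $u=Q\1/\|Q\1\|$, and define
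\[
S_i=\frac{u^\top(\mY_i-\bZ\gamma_i)}{\sigma_i}\quad(k=2),\qquad\qquad
S_i=\frac{T^{1/2}u^\top\mY_i}{\|Q\mY_i\|}\quad(k=3).
\]
Let $\tau(z)=\Pr(S_i\ge z)$ for a null fund, and let $P_i=2\tau(|S_i|)$. For $k=2$ this is the oracle $p$-value of Lan and Du. For $k=3$ it is the usual two-sided $t$-test of the intercept, with $T-p-r-1$ degrees of freedom. When $p=r=0$, these are the one-sample $z$- and $t$-tests. Under (A1), every null $P_i$ is uniform.

Fix $\alpha\in(0,1/2)$. BH rejects the $R$ smallest $p$-values, where $R$ is the largest $m$ with $P_{(m)}\le\alpha m/N$, or zero if there is none. With $V(t)=\#\{i\in\mI_0:P_i\le t\}$, we have $\FDP=V(\alpha R/N)/(R\vee1)$ and $\FDR=E(\FDP)$. This is the threshold rule of Storey et al.\ (2004), used by Lan and Du, with its tuning parameter set to zero.

For given $N$ and $T$, let $\FDR_k^\all$ be the supremum of the FDR over all parameters and error laws that satisfy (A1) and (A2). Let $\FDR_k^\sep$ be the supremum over those that also satisfy (A4).

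\subsection{Connections with earlier results}

\begin{center}{\it (1.) Relation to work on inaccurate $p$-values}\end{center}
Fan et al.\ (2007) asked how many $t$-tests a normal, Student or bootstrap calibration can support. Liu and Shao (2014) showed that skewed errors can drive the FDR to one once $\log N/T^{1/3}\to\infty$. They also proved FDR control under weak correlation, fourth moments and a growing number of signals, for $\hbar<3/23$. Their failure comes from incorrect marginal $p$-values. Here the marginal $p$-values are exact, and the failure is due to dependence alone.

\begin{center}{\it (2.) Relation to work on dependent $p$-values}\end{center}
For arbitrary valid $p$-values, the FDR is at most $\alpha\sum_{m\le N}1/m$ (Benjamini and Yekutieli, 2001), and this bound is sharp (Guo and Rao, 2008). Gontscharuk and Finner (2013) showed that weak dependence does not by itself give asymptotic control. These examples prescribe the joint law of the $p$-values directly, so the sample size plays no role in them.

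For jointly normal statistics, Dobriban (2026) showed that two-sided BH can exceed its level, and Lei (2026) obtained an FDR of order $\alpha\{\log(1/\alpha)\}^{1/2}$. Wei (2026) proved that two-sided $z$-tests have FDR at most $e\alpha$ under the global null, for every Gaussian correlation matrix. Thus, at the usual levels, our uncorrelated example does more harm to the oracle than any Gaussian correlation can.

Two of our steps come from these papers. The design of the signals in Appendix E is Lei's, and so are the constants in \eqref{lei}. The stopping argument in Lemma~\ref{max} is the one in Wei's Theorem 3.1. The bound $\alpha\log(e/\alpha)$ has the form of the linking bound of Su (2018). We also use exponential tilting for self-normalized sums (Shao, 1997), Lindeberg's method with a smooth maximum (Chatterjee, 2005), and the log-normal limit of sparse mixtures (Ingster and Suslina, 2003). The contributions here are the two-moment construction and the proof that one moment cannot replace it.

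\section{Theoretical Framework}

Rescaling lets us take $\sigma_i=1$. Put $\mathbf e=T^{-1/2}\1$. The factors have mean zero, so $\|\Pi\mathbf e\|=O_p(T^{-1/2})$. At a cost of $o(1)$ in any FDR, we may condition on the factors and assume that they form a fixed matrix of full rank with
\begin{equation}\label{design}
\|\Pi\mathbf e\|\le T^{-1/2}\log T.
\end{equation}
The two propositions below are stated under this convention. Their error terms are uniform over such designs, over the laws allowed by (A1) and (A2), and over $i\in\mI_0$. We write $\mF=\sigma(F_1,\ldots,F_T)$.

\subsection{Null tail probabilities given the states}

\begin{center}{\it Stage I: A product formula}\end{center}

Let $\lambda_*=2(\log N/T)^{1/2}$. For $|\lambda|\le\lambda_*$, let $q_\lambda$ be the density, relative to $\mathbb N(0,1)$, of $\mathbb N(\lambda,1)$ if $k=2$ and of $\mathbb N(\lambda,1-\lambda^2)$ if $k=3$. For $i\in\mI_0$ and $\lambda\ge0$, define
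\[
M_i^\pm(\lambda)=\frac{\Pr(\pm S_i\ge\lambda T^{1/2}\mid\mF)}{\tau(\lambda T^{1/2})},\qquad
L_i^\pm(\lambda)=\prod_{j=1}^TE\{q_\lambda(\pm\eta_{ij})\mid F_j\},
\]
and let $U_i(t)=\Pr(P_i\le t\mid\mF)/t$. If $2\tau(\lambda_tT^{1/2})=t$, then $U_i(t)$ is the average of $M_i^+(\lambda_t)$ and $M_i^-(\lambda_t)$.

Call a quantity \emph{negligible} if it is $O(T^{-A})$ for every $A$. Write $M\approx L$ if $E(|M-L|-T^{-c}L)_+$ is negligible for some $c>0$ that depends only on $\hbar$. Such a bound can be averaged over any number of funds and then summed over polynomially many thresholds.

\begin{proposition}\label{P1}
Assume {\rm(A1)--(A3)}. The following hold, the first three uniformly in $0\le\lambda\le\lambda_*$.
\begin{itemize}
\item[(i)] $M_i^\pm(\lambda)\approx L_i^\pm(\lambda)$.
\item[(ii)] If $\hbar<(k-1)/k$, then $L_i^\pm(\lambda)\approx1$.
\item[(iii)] If $\hbar<k/(k+1)$, there are functions $h_i$, with $Eh_i(F_1)=0$ and $|h_i|\le C\log^3T$, such that $\prod_j\{1+(\pm\lambda)^kh_i(F_j)\}\approx L_i^\pm(\lambda)$.
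\item[(iv)] For fixed $D\ge1$, $E\sup_{t_0\le t\le(Dt_0)\wedge1}|U_i(t)-U_i(t_0)|\to0$, uniformly in $\alpha/N\le t_0\le1$.
\end{itemize}
\end{proposition}

\begin{center}{\it Stage II: From tail probabilities to the FDR}\end{center}

We may assume that $N_0\ge1$. Let $n_0=N_1$ when (A4) is assumed, and let $n_0=0$ otherwise. Put
\[
t_0=\frac{\alpha(n_0+1)}N,\qquad\bar U(t)=\frac1N\sum_{i\in\mI_0}U_i(t),\qquad U^*=\sup_{t_0\le t\le\alpha}\bar U(t),
\]
and let $\chi_a(x,y)=\max\{\ID(ax>1),\min(1,ay)\}$.

\begin{proposition}\label{P2}
Under {\rm(A1)--(A3)}, $\FDR\le E\min(1,\alpha U^*)+o(1)$. If {\rm(A4)} also holds, then $\FDR\le E\chi_a\{U^*,\bar U(t_0)\}+o(1)$ for every fixed $a>\alpha$.
\end{proposition}

Each $\bar U(t)$ has mean at most one. The FDR is therefore governed by how much can be gained from the choice of $t$.

\subsection{Breakdown and control of the FDR}

We first give the example.

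\begin{theorem}\label{T1}
Let $k\in\{2,3\}$, and assume {\rm(A3)} with $\hbar>k/(k+1)$. Take all $\mu_i=0$. There is a sequence of error laws satisfying {\rm(A1)} and {\rm(A2)}, with covariance matrix $\mathbf I_N$, such that
\begin{equation}\label{blow}
\sup_{N^{-2/3}\le t\le1}\frac{V(t)}{Nt}\to_p\infty.
\end{equation}
Hence, at every fixed level, BH makes at least $N^{1/3}$ false discoveries with probability tending to one, and $\FDR\to1$. The conditional density of each error given the state is uniformly within a factor $1+o(1)$ of the standard normal density.

For $k=3$, suppose also that the loadings $\gamma_i$ are bounded and that $N^{-1}\sum_i\gamma_i\gamma_i^\top$ has a positive definite limit. Then the conclusions remain true if $\bZ$ is replaced by the first $r$ principal components of the residuals from the regressions on $\mX$.
\end{theorem}

Estimating the null proportion does not help. With a fixed tuning parameter $\theta\in[0,1)$, the estimator of Storey et al.\ (2004) is at most $1/(1-\theta)$. Their rule thus rejects whatever BH rejects at level $\alpha(1-\theta)$.

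The next theorem shows that the exponent in Theorem~\ref{T1} cannot be lowered within our class. Set $\alpha_2=2\alpha$ and $\alpha_3=\alpha$.

\begin{theorem}\label{T2}
Let $k\in\{2,3\}$ and assume {\rm(A3)}. If $\hbar<k/(k+1)$, then
\[
\alpha\le\liminf\FDR_k^\sep\le\limsup\FDR_k^\sep\le\alpha_k.
\]
If $\hbar>k/(k+1)$, then $\FDR_k^\sep\to1$. In particular, for $t$-tests, $\FDR_3^\sep$ tends to $\alpha$ if $\hbar<3/4$ and to one if $\hbar>3/4$.
\end{theorem}

Without separation, funds near the critical value can move the BH threshold in response to the states. This creates an intermediate regime. Let $B_2(y,g)=e^{yg-y^2/2}$ and $B_3(y,g)=e^{-y^2/2}\cosh(yg)$. For a standard normal $G$, put
\begin{equation}\label{lei}
\underline\alpha_k=E\min\Big\{1,\ \alpha\sup_{y\ge0}B_k(y,G_+)\Big\}.
\end{equation}
The supremum is at least one, and it exceeds one for large $G$. Thus $\underline\alpha_k>\alpha$.

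\begin{theorem}\label{T3}
Let $k\in\{2,3\}$ and assume {\rm(A3)}.
\begin{itemize}
\item[(i)] If $\hbar<(k-1)/k$, then $\FDR_k^\all\to\alpha$.
\item[(ii)] If $(k-1)/k<\hbar<k/(k+1)$, then
\[
\underline\alpha_k\le\liminf\FDR_k^\all\le\limsup\FDR_k^\all\le\alpha_k\log(e/\alpha_k).
\]
Any value below $\underline\alpha_k$ is eventually exceeded by a sequence of models that satisfies \eqref{weak} and the sparsity condition $\|\mu\|\le\min\{(N/T)^{1/2},N/(TN_1^{1/2})\}$ of Lan and Du.
\item[(iii)] If $\hbar>k/(k+1)$, then $\FDR_k^\all\to1$.
\end{itemize}
\end{theorem}

At $\alpha=0.05$, the bounds in (ii) are about $0.081$ and $0.33$ for the oracle, and about $0.063$ and $0.20$ for $t$-tests. Lei (2026) reached the lower values through correlation between null and non-null statistics. In our examples that correlation is zero.

\section{Concluding Remark}

When marginally normal null errors are independent and centered given a latent state, the breakdown exponent of BH is $2/3$ for the oracle and $3/4$ for $t$-tests. Estimating the variances thus enlarges the admissible dimension, even when they are known.

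Several questions are left open. We do not treat the boundary exponents, and we do not determine the limits inside the three intervals of Table~\ref{tab}. Our upper bounds use the true factors and the conditional independence in (A2); we do not claim them for all uncorrelated errors. Finally, the plug-in statistic of Lan and Du is referred to the normal table. We have used exact calibration instead, and have not studied the additional error of that approximation.

\bigskip
\begin{center}{\bf\large Supplementary Material}\end{center}
\appendix

Below, $\phi$ is the standard normal density and $H_m$ is the monic Hermite polynomial of degree $m$. The symbol $O_*(b)$ denotes a random variable whose $L^s$ norm is $O(b)$ for every fixed $s<\infty$. By (A3),
\begin{equation*}
T^{1/2}\lambda_*^m=T^{\{1-m(1-\hbar)\}/2+o(1)}.
\end{equation*}
This is polynomially small if $\hbar<1-1/m$, and polynomially large if $\hbar>1-1/m$.

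\section{Proof of Proposition \ref{P1}}

We drop the index $i$ and write $\eta=(\eta_1,\ldots,\eta_T)^\top$. It suffices to treat the plus sign, since $-\eta$ satisfies the same conditions.

The generating function of the Hermite polynomials gives $q_\lambda=\sum_mc_m\lambda^mH_m$, where $c_m=1/m!$ if $k=2$ and $c_m=H_m(1)/m!$ if $k=3$. Note that $H_2(1)=0$ and $H_3(1)=H_4(1)=-2$. For each $s$, the function $1/q_\lambda$ and every $\lambda$-derivative of $q_\lambda$ are bounded in $L^s(\phi)$ near $\lambda=0$. Hence
\begin{equation}\label{herm}
q_\lambda(\eta_j)=1+\lambda\eta_j+c_k\lambda^kH_k(\eta_j)+c_{k+1}\lambda^{k+1}H_{k+1}(\eta_j)+O_*(|\lambda|^{k+2}),\qquad c_kc_{k+1}\ne0.
\end{equation}
We also have $q_\lambda(x)=\exp\{I(\lambda)+\lambda'w(x)\}$, where
\[
\begin{array}{llll}
I(\lambda)=\lambda^2/2,&\lambda'=\lambda,&w(x)=x-\lambda&(k=2),\\[2pt]
I(\lambda)=-\frac12\log(1-\lambda^2),&\lambda'=\lambda/(1-\lambda^2),&w(x)=x-\lambda(1+x^2)/2&(k=3).
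\end{array}
\]
Put $z=\lambda T^{1/2}$, $z'=\lambda'T^{1/2}$ and $W=T^{-1/2}\sum_jw(\eta_j)$. Let $\wt\Pr$ have density $\prod_jq_\lambda(\eta_j)=e^{TI+z'W}$ relative to $\Pr$. Its density on $\mF$ is $L=\prod_j\ell_j$, where $\ell_j=E\{q_\lambda(\eta_j)\mid F_j\}$. The pairs $(F_j,\eta_j)$ remain i.i.d.\ under $\wt\Pr$. By Jensen's inequality, $1/\ell_j=O_*(1)$. By the Cauchy--Schwarz inequality, an $O_*$ bound for a function of one period carries over from $\Pr$ to $\wt\Pr$.

\medskip\noindent{\it Step 1: Reduction to $W$.} Let $A=\{S\ge z\}$. Let $B$ be the event $\{\|\Pi\eta\|>\log T\}$, enlarged for $k=3$ by the event $\{|\,\|Q\eta\|^2-T|>T^{1/2}\log T\}$. Under $\Pr$, the vector $\eta$ is standard normal, so $B$ is independent of $S$ and $\Pr(B)$ is negligible. Under $\wt\Pr$, the mean of $\Pi\eta$ has norm at most $\lambda\log T\le1$, and $\wt E\eta_j^2=1$ if $k=3$. So $\wt\Pr(B)$ is negligible too.

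Let $\varrho=1$ if $k=2$, and $\varrho=T^{-1/2}\|Q\eta\|$ if $k=3$. Since $\mathbf e^\top\eta=\|Q\mathbf e\|u^\top\eta+(\Pi\mathbf e)^\top\Pi\eta$,
\[
A=\{\mathbf e^\top\eta\ge z\varrho\|Q\mathbf e\|+(\Pi\mathbf e)^\top\Pi\eta\}.
\]
For $k=2$ we have $W=\mathbf e^\top\eta-z\varrho$. For $k=3$,
\[
W=\mathbf e^\top\eta-z\varrho-z\{(\varrho-1)^2+\|\Pi\eta\|^2/T\}/2.
\]
By \eqref{design}, the events $A$ and $\{W\ge0\}$ therefore agree outside $B\cup\{|W|\le\epsilon\}$, where $\epsilon=CT^{-1/2}\log^2T$. Note that $z'\epsilon\to0$. It follows that
\[
\tau(z)\{1-\Pr(B)\}\le\Pr(W\ge-\epsilon)\le2e^{-TI}.
\]
Thus $e^{TI}\Pr(A\cap B)$ is negligible, and so is $e^{TI}\Pr(\{W\ge0\}\cap B)\le\wt\Pr(B)$. Bayes' formula now gives
\begin{equation}\label{bayes}
\big|e^{TI}\Pr(A\mid\mF)-LJ\big|\le2L\,\wt\Pr(|W|\le\epsilon\mid\mF)+r_1,\qquad J=\wt E\{e^{-z'W}\ID(W\ge0)\mid\mF\},
\end{equation}
where $r_1\ge0$ has negligible mean.

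\medskip\noindent{\it Step 2: Normal approximation.} Since $E(\eta_j\mid F_j)=0$,
\[
\wt E\{w(\eta_j)\mid F_j\}=E\{w(\eta_j)q_\lambda(\eta_j)-\eta_j\mid F_j\}/\ell_j=O_*(\lambda).
\]
Moreover, $\wt Ew(\eta_j)=0$ and $\wt Ew(\eta_j)^2=1+O(\lambda)$. Apply the Marcinkiewicz--Zygmund inequality under $\wt\Pr$. Given $\mF$, the mean of $W$ is $O_*(\lambda)$ and its variance is $1+O_*(\lambda+T^{-1/2})$. The average conditional third absolute moment of the $w(\eta_j)$ is $O_*(1)$.

Fix $0<c<(1-\hbar)/8$, so that $\lambda_*+T^{-1/2}\le T^{-4c}$ for large $T$. By Markov's inequality, there is an event $B'\in\mF$ of negligible $\wt\Pr$-probability, outside which the mean and variance are within $T^{-2c}$ of $0$ and $1$, and the third moment is at most $T^c$. Outside $B'$, the Berry--Esseen theorem puts the conditional law of $W$ within Kolmogorov distance $O(T^{c-1/2})$ of a normal law. The density of that law differs from $\phi(x)$ by $O(T^{-2c}e^{-x^2/4})$. Let
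\[
J_0=\int_0^\infty e^{-z'x}\phi(x)\,dx\asymp\frac1{1+z}.
\]
The function $e^{-z'x}\ID(x\ge0)$ has total variation at most two, and $(1+z)T^{c-1/2}\le T^{-3c}$. Hence, outside $B'$,
\[
J=J_0\{1+O(T^{-2c})\},\qquad\wt\Pr(|W|\le\epsilon\mid\mF)=O(T^{-2c}J_0).
\]
On $B'$ both left-hand sides are at most one, and $E\{L\,\ID(B')\}=\wt\Pr(B')$. So \eqref{bayes} yields
\[
\big|e^{TI}J_0^{-1}\Pr(A\mid\mF)-L\big|\le CT^{-2c}L+r_2,
\]
where $r_2\ge0$ has negligible mean. Taking expectations gives
\begin{equation}\label{tail}
\tau(\lambda T^{1/2})=\{1+O(T^{-2c})\}J_0e^{-TI(\lambda)}.
\end{equation}
The last two displays prove (i).

We record three consequences of \eqref{tail}. First, $\lambda_t\le\lambda_*$ for $t\ge\alpha/N$. Second, $\tau(\lambda T^{1/2})$ changes by a factor $1+o(1)$ when $\lambda$ moves by at most $T^{-2}$. Third, for $0\le z_1\le z_2\le\lambda_*T^{1/2}$,
\begin{equation}\label{ratio}
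\tau(z_1)/\tau(z_2)\ge\{1-o(1)\}\exp\{(z_2^2-z_1^2)/2\}.
\end{equation}

\medskip\noindent{\it Step 3: Products.} Suppose that $\zeta_j=1+O_*(b)$ are i.i.d.\ with mean one, and that $Tb^2\le1$. Then
\begin{equation}\label{prod}
\textstyle\prod_{j\le T}\zeta_j=1+O_*(bT^{1/2}).
\end{equation}
Indeed, $E\zeta_j^s=1+O(b^2)$ for even $s$, so the partial products are bounded in $L^s$. They form a martingale with increments $O_*(b)$, and Burkholder's inequality gives \eqref{prod}.

For (ii), apply \eqref{prod} under $\Pr$ to $\ell_j$, which is $1+O_*(\lambda_*^k)$ by \eqref{herm} and (A2). Markov's inequality for high moments then gives $L\approx1$.

For (iii), let $\bar H(x)$ be $c_kH_k(x)\ID(|x|\le\log T)$ minus its normal mean, and let $h(F_j)=E\{\bar H(\eta_j)\mid F_j\}$. The function $\bar H$ has the parity of $k$, and $\bar H-c_kH_k$ is negligible in every $L^s(\phi)$. Under $\wt\Pr$, the variables $\zeta_j=\{1+\lambda^kh(F_j)\}/\ell_j$ have mean one and equal $1+O_*(\lambda_*^{k+1})$. By \eqref{prod}, $\wt E(|\prod_j\zeta_j-1|-T^{-c})_+$ is negligible for small $c>0$. This is (iii).

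For (iv), let $t_0\le t\le(Dt_0)\wedge1$. By \eqref{ratio}, $|\lambda_t-\lambda_{t_0}|=O(T^{-1/2})$. Also $\partial_\lambda\ell_j=E\{\partial_\lambda q_\lambda(\eta_j)-\eta_j\mid F_j\}=O_*(\lambda_*)$. Apply \eqref{prod} to $\ell_j(\lambda_t)/\ell_j(\lambda_{t_0})$ under the measure tilted at $\lambda_{t_0}$. This gives $E|L(\lambda_t)-L(\lambda_{t_0})|=O(\lambda_*)$, and so $E|U(t)-U(t_0)|\to0$ by (i). Since $tU(t)$ is nondecreasing and $EU(t)=1$, a finite geometric grid of ratio $1+\varepsilon$ bounds the mean of the supremum by $O(\varepsilon)+o(1)$. Let $\varepsilon\to0$. \qed

\section{Proof of Proposition \ref{P2}}

The non-null $p$-values are $\mF$-measurable, and the null $p$-values are independent given $\mF$. With probability tending to one, $|u^\top\eta_{i\cdot}|\le2(\log N)^{1/2}$ and $\|\eta_{i\cdot}\|\le2T^{1/2}$ for all $i$. Under (A4), every $i\in\mI_1$ then satisfies, for both tests,
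\[
|S_i|\ge\tfrac23T^{1/2}|\mu_i|/(|\mu_i|+2)\ge\lambda_*T^{1/2}.
\]
We may therefore work on the $\mF$-event that at least $n_0$ non-null $p$-values are at most $\alpha/N$. Fix a large $D$ and put $K=D(n_0+1)$.

\medskip\noindent{\it Few rejections.} For $i\in\mI_0$, let $R_i$ be the number of rejections when $P_i$ is replaced by zero. Then $R_i\ge\max(R,n_0+1)$. Fund $i$ is rejected exactly when $P_i\le\alpha R_i/N$, and in that case $R=R_i$. Given $\mF$, $R_i$ is independent of $P_i$. Hence
\begin{align}
E\{\FDP\,\ID(R<K)\mid\mF\}&=\frac\alpha N\sum_{i\in\mI_0}E\{U_i(\alpha R_i/N)\ID(R_i<K)\mid\mF\}\notag\\
&\le\alpha\bar U(t_0)\Pr(R<K\mid\mF)+r_3,\label{few}
\end{align}
where $Er_3\to0$ by Proposition~\ref{P1}(iv).

\medskip\noindent{\it Many rejections.} Suppose that $\alpha U^*\le1$. Let
\[
\Delta=\max_{K\le m\le N}\{V(\alpha m/N)/m-\alpha U^*\}_+,
\]
with $\Delta=0$ if $K>N$. Put $\varepsilon=D^{-1/3}$, and take the distinct points $m_l=\min\{K(1+\varepsilon)^l,N\}$. Given $\mF$, the ratio $V(\alpha m_l/N)/m_l$ has mean at most $\alpha U^*$ and variance at most $1/m_l$. As $V$ is nondecreasing,
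\[
E(\Delta\mid\mF)\le\varepsilon+2\Big(\sum_l1/m_l\Big)^{1/2}\le CD^{-1/3}.
\]
On $\{R\ge K\}$ we have $\FDP\le\alpha U^*+\Delta$. Add \eqref{few}, use $\FDP\le1$ when $\alpha U^*>1$, and let $T\to\infty$ and then $D\to\infty$. This proves the first claim.

Under (A4), $R\ge K$ forces $\FDP\ge1-N_1/R\ge1-1/D$. If $aU^*\le1$, it thus forces $\Delta\ge1-1/D-\alpha/a$. This event has conditional probability $O(D^{-1/3})$. Together with \eqref{few}, this proves the second claim. \qed

\section{Proof of Theorem \ref{T1}}

For fixed $0<x<\sqrt2$, put $t(x)=2\tau\{x(\log N)^{1/2}\}$. By \eqref{tail}, $t(x)=N^{-x^2/2+o(1)}$.

\begin{lemma}\label{real}
Fix finitely many types $s$, with weights $w_s>0$ that sum to one and curves $v_s(x)=x^ka_s+x^{k+1}b_s$ in $\mR^d$. Assume {\rm(A3)}, with either $\hbar>k/(k+1)$, or $\hbar>(k-1)/k$ and all $b_s=0$. Let $N_0/N\to1$, let the states $F_j$ be standard normal in $\mR^d$, and put
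\[
G=T^{-1/2}\sum_jF_j,\qquad m(x)=\sum_sw_s\exp\{v_s(x)^\top G-\|v_s(x)\|^2/2\}.
\]
There are null errors satisfying {\rm(A1)} and {\rm(A2)}, with conditional densities $\{1+o(1)\}\phi$ uniformly, such that for all fixed $0<x<\sqrt2$ and $D\ge1$,
\[
\sup_{t(x)\le t\le Dt(x)}\Big|\frac{V(t)}{Nt}-\frac{m(x)+m(-x)}2\Big|\to_p0.
\]
For $k=3$, the conditional variances equal one.
\end{lemma}

\begin{proof}
The polynomials $H_0,\ldots,H_{k+1}$ are linearly independent on $[-1,1]$. So there are bounded functions $g_k$ and $g_{k+1}$ with $\int g_mH_l\phi=\ID(l=m)$ for $0\le l\le k+1$. Let $\nu=(\log N/T)^{1/2}$ and $\bar F_j=F_j\ID(\|F_j\|\le\log T)$. Assign type $s$ to $w_sN_0+O(1)$ null funds. Given $F_j$, draw their errors independently from the density
\[
\phi(y)\Big[1+T^{-1/2}\bar F_j^\top\Big\{\frac{a_sg_k(y)}{c_k\nu^k}+\frac{b_sg_{k+1}(y)}{c_{k+1}\nu^{k+1}}\Big\}\Big].
\]
By the condition on $\hbar$, the bracket is $1+o(1)$ uniformly, and hence positive. The orthogonality relations give total mass one and mean zero, and also variance one if $k=3$. Since $E\bar F_j=0$, the marginal density is exactly $\phi$.

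By \eqref{herm}, for $x$ of either sign,
\[
E\{q_{x\nu}(\eta_{ij})\mid F_j\}=1+T^{-1/2}\bar F_j^\top\{v_s(x)+O(\nu)\},
\]
where the $O(\nu)$ term is deterministic. Since $q_\lambda(-y)=q_{-\lambda}(y)$, expanding the logarithm gives
\[
\log L_i^\pm(x\nu)=v_s(\pm x)^\top G-\|v_s(\pm x)\|^2/2+o_p(1).
\]
Parts (i) and (iv) of Proposition~\ref{P1} now give the stated limit with $\bar U(t)$ in place of $V(t)/(Nt)$. Given $\mF$, the latter ratio has mean $\bar U(t)$ and variance at most $\bar U(t)/(Nt)$, and $Nt(x)\to\infty$. Chebyshev's inequality on a finite geometric grid and the monotonicity of $V$ complete the proof.
\end{proof}

\noindent{\it Step 1: A curve that follows a circle.} Identify $\mR^2$ with $\mathbb C$, and let
\[
\Gamma(x)=x^k\{1+\omega(x-1)\},\qquad\omega=-k+\mathrm i\{k(k+1)\}^{1/2}.
\]
This curve uses only the powers $x^k$ and $x^{k+1}$. We have
\[
\log\Gamma(1+h)=(k+\omega)h-(k+\omega^2)h^2/2+O(h^3),
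\]
and both $k+\omega$ and $k+\omega^2$ are purely imaginary. Hence $|\Gamma(1+h)|=1+O(h^3)$, while $\Gamma'(1)\ne0$.

Fix an integer $J$. For large $A$ and $l\le J$, put $x_l=1+lA^{-3/4}$ and $v_l=A\Gamma(x_l)$. Then $\|v_l\|^2=A^2+O(A^{-1/4})$, whereas $\|v_l-v_{l'}\|^2\asymp A^{1/2}$ for $l\ne l'$. Therefore
\begin{equation}\label{cov}
C_{ll'}:=e^{-A^2}\{\exp(v_l^\top v_{l'})-1\}\to\ID(l=l')\qquad\mbox{as }A\to\infty.
\end{equation}

\noindent{\it Step 2: The types.} Take $d=2n$, and write $G=(G_1,\ldots,G_n)$ with $G_b\in\mR^2$. The types are the subsets $s$ of $\{1,\ldots,n\}$. Their weights are $w_s=\pi^{|s|}(1-\pi)^{n-|s|}$, where $\pi=e^{-A^2/2}n^{-1/2}$. The $b$-th block of $v_s(x)$ is $A\Gamma(x)$ if $b\in s$, and zero otherwise. The sum over types factorizes:
\[
m(x_l)=\prod_{b=1}^n(1+\pi\xi_{bl}),\qquad\xi_{bl}=\exp(v_l^\top G_b-\|v_l\|^2/2)-1.
\]
The vectors $(\xi_{bl})_{l\le J}$ are i.i.d.\ over $b$, with mean zero and covariance $e^{A^2}C_{ll'}$. For fixed $A$, a second-order expansion of the logarithm and the central limit theorem show that $\{\log m(x_l)\}_{l\le J}$ converges in law, as $n\to\infty$, to a normal vector with means $-C_{ll}/2$ and covariances $C_{ll'}$. By \eqref{cov}, this limit tends to a vector of $J$ independent $\mathbb N(-1/2,1)$ variables as $A\to\infty$.

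Given $\varepsilon>0$, we can thus choose $J$, then $A$, and then $n$, so that all $x_l\le1.1$ and
\[
\Pr\Big\{\max_{l\le J}m(x_l)>4/\varepsilon\Big\}>1-\varepsilon.
\]
These choices do not depend on $T$. We have $m(-x_l)\ge0$, and $t(x_l)\ge N^{-2/3}$ for large $T$. By Lemma~\ref{real}, the supremum in \eqref{blow} exceeds $1/\varepsilon$ with probability at least $1-2\varepsilon$ for large $T$. Letting $\varepsilon=\varepsilon_T$ decrease to zero slowly enough gives \eqref{blow}, and keeps the conditional densities within a factor $1+o(1)$ of $\phi$.

If $V(t)\ge Nt/\alpha$, then $P_{(V(t))}\le t\le\alpha V(t)/N$, and so $R\ge V(t)$. For $t\ge N^{-2/3}$, this gives $R\ge N^{1/3}$. All these rejections are false.

\medskip\noindent{\it Step 3: Estimated factors.} Let $k=3$ and $r\ge1$, and let $Q_0$ be the projection onto the orthogonal complement of the columns of $\mX$. Given $\mF$, all the errors are independent, with mean zero, variance one and bounded fourth moments. A second moment bound gives
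\[
\frac1N\sum_iQ_0\mY_i\mY_i^\top Q_0=Q_0\bZ\Big(\frac1N\sum_i\gamma_i\gamma_i^\top\Big)\bZ^\top Q_0+Q_0+O_p(TN^{-1/2})
\]
in Frobenius norm. The leading $r$-dimensional eigenspace of the sum of the first two terms is the column space of $Q_0\bZ$, and its eigenvalue gap is of order $T$. By the Davis--Kahan theorem, the projection $\widehat Q$ built from the principal components satisfies $\|\widehat Q-Q\|=O_p(N^{-1/2})$.

Both $Q$ and $\widehat Q$ annihilate $\mX$. Since $\log N=o(T)$, we have $\max_i\|Q_0\mY_i\|=O_p(T^{1/2})$, and $\min_i\|Q\mY_i\|\ge T^{1/2}/2$ with probability tending to one. So $\max_i|\widehat S_i-S_i|=O_p\{(T/N)^{1/2}\}=o_p(T^{-3/2})$. By the second consequence of \eqref{tail}, with probability tending to one, $P_i\le t$ implies $\widehat P_i\le2t$ for all $i$ and all $t\ge N^{-2/3}$. Thus \eqref{blow} holds for the $\widehat P_i$ as well. \qed

\section{Upper Bounds in Theorems \ref{T2} and \ref{T3}}

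Let $\lambda_0=\lambda_{t_0}$. Let $\Lambda$ be a grid in $[0,\lambda_0]$ that contains both endpoints, has mesh at most $T^{-2}$, and has at most $T^2$ points. By monotonicity of tail probabilities and \eqref{tail},
\begin{equation}\label{grid}
U^*\le\{1+o(1)\}\max_{\lambda\in\Lambda}\frac1{2N}\sum_{i\in\mI_0}\sum_\pm M_i^\pm(\lambda).
\end{equation}
If $\hbar<(k-1)/k$, parts (i) and (ii) of Proposition~\ref{P1} give $U^*\le1+o_p(1)$. Proposition~\ref{P2} then gives the upper bound in Theorem~\ref{T3}(i).

From now on, assume only that $\hbar<k/(k+1)$. Let $(g_i)_{i\in\mI_0}$ be a centered normal vector with the covariance matrix of $\{h_i(F_1)\}_{i\in\mI_0}$, and define
\begin{align*}
f(\lambda)&=\frac1{2N}\sum_{i\in\mI_0}\sum_\pm\prod_{j\le T}\{1+(\pm\lambda)^kh_i(F_j)\},\\
f^g(\lambda)&=\frac1{2N}\sum_{i\in\mI_0}\sum_\pm\exp\{T^{1/2}(\pm\lambda)^kg_i-T\lambda^{2k}Eg_i^2/2\}.
\end{align*}
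By \eqref{grid} and parts (i) and (iii) of Proposition~\ref{P1},
\begin{equation}\label{uf}
U^*\le\{1+o(1)\}\max_\Lambda f+o_p(1),\qquad\bar U(t_0)\le\{1+o(1)\}f(\lambda_0)+o_p(1).
\end{equation}
The next lemma replaces $f$ by $f^g$. Its error bound does not involve the number of summands.

\begin{lemma}\label{lind}
If $\psi:\mR^2\to\mR$ is bounded, with bounded derivatives up to order three, then
\[
E\psi\{\log\max_\Lambda f,\log f(\lambda_0)\}-E\psi\{\log\max_\Lambda f^g,\log f^g(\lambda_0)\}\to0.
\]
\end{lemma}

\begin{proof}
Let $\beta=\log^2T$. Replacing $\log\max_\Lambda f$ by $\beta^{-1}\log\sum_\Lambda f^\beta$ changes it by at most $\beta^{-1}\log|\Lambda|=o(1)$, and the same holds for $f^g$. Let $\iota$ range over the pairs $(i,\pm)$. For arbitrary positive weights $a_{\iota\lambda}$, put
\[
A_\lambda(x)=\sum_\iota a_{\iota\lambda}(1+x_{\iota\lambda}),\qquad
\Psi(x)=\psi\Big\{\beta^{-1}\log\sum_{\lambda\in\Lambda}A_\lambda(x)^\beta,\ \log A_{\lambda_0}(x)\Big\}.
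\]
Measure derivatives as multilinear forms for the supremum norm. On $\|x\|_\infty\le1/2$, the first three derivatives of $\log A_\lambda$ are bounded by an absolute constant. Those of $y\mapsto\beta^{-1}\log\sum e^{\beta y_\lambda}$ are bounded by $C\beta^2$. So the first three derivatives of $\Psi$ are bounded by $C\beta^2$, whatever the weights.

Each period contributes to $f$ a factor $1+x$, where the array $x$ has mean zero and $\|x\|_\infty\le b=C\lambda_*^k\log^3T$. Replace this factor by $(1+x'/\sqrt2)(1+x''/\sqrt2)$, where $x'$ and $x''$ are independent copies of $x$ and the product is taken entrywise. The linear part has the mean and covariance of $x$. The quadratic part has mean zero and norm at most $b^2$. Absorb all other factors into the weights and expand $\Psi$ to second order. The replacement changes the expectation by at most $C\beta^2b^3$.

Do this for all $T$ factors, and then repeat the operation. In round $m\ge0$ there are $2^mT$ factors, each with bound $2^{-m/2}b$. The total change over all rounds is at most
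\[
C\beta^2Tb^3\sum_{m\ge0}2^{-m/2}=O(T\lambda_*^{3k}\log^{13}T).
\]
This tends to zero, because $3k\ge2k+2$ and $T\lambda_*^{2k+2}$ is polynomially small. For fixed $N$ and $T$, the finite-dimensional central limit theorem shows that the products converge jointly in law, as $m\to\infty$, to the exponentials in $f^g$.
\end{proof}

\begin{lemma}\label{max}
Let $g$ be a centered normal vector, and let $\varphi(y)=\sum_iw_ie^{-y^2Eg_i^2/2}\cosh(yg_i)$, where $w_i\ge0$ and $\sum_iw_i\le1$. For $0\le y_1<\cdots<y_n$ and $a>0$,
\[
E\chi_a\Big\{\max_{l\le n}\varphi(y_l),\ \varphi(y_n)\Big\}\le a.
\]
\end{lemma}

\begin{proof}
We follow Wei (2026). The inequality of Anderson (1955) states that, for a symmetric convex set $K$ and any vector $v$, $\Pr(g+yv\in K)$ is nonincreasing in $y\ge0$. By a change of measure, so is
\[
E\{\varphi(y)\ID(g\in K)\}=\sum_iw_i\Pr\{g+y\,\mathrm{cov}(g,g_i)\in K\}.
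\]
Let $\kappa$ be the first $l$ with $a\varphi(y_l)>1$, or $n$ if there is none. Each $\varphi(y)$ is an even convex function of $g$, so $\{\kappa>l\}$ is a symmetric convex set. Therefore
\[
E\varphi(y_\kappa)=E\varphi(y_1)+\sum_{l<n}E[\{\varphi(y_{l+1})-\varphi(y_l)\}\ID(\kappa>l)]\le1.
\]
The random variable in the statement is at most $a\varphi(y_\kappa)$.
\end{proof}

Take $w_i=1/N$ and $y=T^{1/2}\lambda^k$. For $k=3$, the two signs give $f^g=\varphi$. For $k=2$, we have $f^g\le2\varphi$. Given $a<a'<a''$, mollification provides a function $\psi$ as in Lemma~\ref{lind} with
\[
\chi_{a'}(x,y)\le\psi(\log x,\log y)\le\chi_{a''}(x,y).
\]
Combine \eqref{uf} with Lemmas~\ref{lind} and \ref{max}, and let $a''\downarrow a$. Along any sequence of admissible models,
\begin{equation}\label{key}
\limsup E\chi_a\{U^*,\bar U(t_0)\}\le a\alpha_k/\alpha\qquad\mbox{for every }a>0.
\end{equation}
Letting $a\downarrow\alpha$ in the second part of Proposition~\ref{P2} gives the upper bound in Theorem~\ref{T2}. Next, \eqref{key} implies $\limsup\Pr(\alpha U^*>x)\le\alpha_k/x$ for $0<x<1$. By the first part of Proposition~\ref{P2},
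\[
\limsup\FDR\le\int_0^1\min(1,\alpha_k/x)\,dx=\alpha_k\log(e/\alpha_k).
\]
This is the upper bound in Theorem~\ref{T3}(ii). \qed

\section{Lower Bounds in Theorems \ref{T2} and \ref{T3}}

Independent normal errors with $\mu=0$ give $\FDR=\alpha$, and the limits equal to one follow from Theorem~\ref{T1}. Only the lower bound in Theorem~\ref{T3}(ii) remains.

Fix $0<y_1<\cdots<y_J$ and $-\infty=d_0<d_1<\cdots<d_J<\infty$. Apply Lemma~\ref{real} with a scalar state and the single curve $v(x)=y_Jx^k$. Put
\[
x_l=(y_l/y_J)^{1/k},\qquad z_l=x_l(\log N)^{1/2},\qquad t_l=t(x_l).
\]
Then $t_{l+1}/t_l\to0$. For fixed $D$, we have $V(t)/(Nt)=B_k(y_l,G)+o_p(1)$ uniformly on $[t_l,Dt_l]$.

The non-null funds form $J$ groups. Group $l$ has $K_l=\lceil Nt_l/\alpha\rceil$ members, each with errors $\eta_{ij}=-F_j$. Their common intercept $\mu>0$ solves $T^{1/2}\mu=z_l+d_l$ if $k=2$, and $T^{1/2}\mu(1+\mu^2)^{-1/2}=z_l+d_l$ if $k=3$. By \eqref{design}, $\|Q\1\|=T^{1/2}+o(1)$ and $u^\top\eta_{i\cdot}=-G+o_p(1)$. For $k=3$ we also have $\|Q\mY_i\|^2/T=1+\mu^2+O_p(T^{-1/2})$. Since $\mu\to0$, the members of group $l$ have the common statistic
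\[
S_i=z_l+d_l-G+o_p(1).
\]
Here $N_1=N^{1-x_1^2/2+o(1)}$, and only pairs of non-null funds are correlated. So \eqref{weak} holds with $\delta=x_1^2/2$. The sparsity condition holds because $\|\mu\|^2\le N_1\le N/T$ for large $T$.

Consider the event $\{d_{l-1}<G<d_l\}$, and ignore events of vanishing probability. Group $l$ has $p$-values below $t_l$, so $R\ge K_l$ and $\hat t=\alpha R/N\ge t_l$. If $\hat t\le Dt_l$, then
\[
\FDP=\alpha V(\hat t)/(N\hat t)=\alpha B_k(y_l,G)+o_p(1).
\]
Suppose instead that $\hat t>Dt_l$. The groups $l'\ge l$ contain at most $\{1/D+o(1)\}R$ funds. For a group $l'<l$, the ratio of its $p$-value to $t_{l'}$ diverges by \eqref{ratio}. If that group is rejected, its size is therefore $o_p(R)$. Hence $\FDP\ge1-1/D-o_p(1)$. Letting $T\to\infty$ and then $D\to\infty$ gives
\[
\liminf\FDR\ge\sum_{l=1}^JE\big[\min\{1,\alpha B_k(y_l,G)\}\,\ID(d_{l-1}<G<d_l)\big].
\]

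Let $y^*(g)$ be the smallest maximizer of $B_k(y,g_+)$ over $y\ge0$. It vanishes for $g\le0$. It is nondecreasing, since $\partial_y\partial_g\log B_k\ge0$ for $y,g\ge0$. It can thus be approximated almost everywhere by step functions of the above form. By bounded convergence, the right-hand side then tends to $\underline\alpha_k$. \qed

\bigskip
\begin{center}{\bf\large REFERENCES}\end{center}
\begin{description}\small
\item Anderson, T.~W. (1955). ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \textit{Proceedings of the American Mathematical Society}, 6, 170--176.
\item Barras, L., Scaillet, O. and Wermers, R. (2010). ``False discoveries in mutual fund performance: measuring luck in estimated alphas,'' \textit{Journal of Finance}, 65, 179--216.
\item Benjamini, Y. and Hochberg, Y. (1995). ``Controlling the false discovery rate: a practical and powerful approach to multiple testing,'' \textit{Journal of the Royal Statistical Society, Series B}, 57, 289--300.
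\item Benjamini, Y. and Yekutieli, D. (2001). ``The control of the false discovery rate in multiple testing under dependency,'' \textit{Annals of Statistics}, 29, 1165--1188.
\item Chatterjee, S. (2005). ``A simple invariance theorem,'' arXiv:math/0508213.
\item Dobriban, E. (2026). ``The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests,'' arXiv:2607.12208.
\item Fan, J., Hall, P. and Yao, Q. (2007). ``To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied?'' \textit{Journal of the American Statistical Association}, 102, 1282--1288.
\item Gontscharuk, V. and Finner, H. (2013). ``Asymptotic FDR control under weak dependence: a counterexample,'' \textit{Statistics and Probability Letters}, 83, 1888--1893.
\item Guo, W. and Rao, M.~B. (2008). ``On control of the false discovery rate under no assumption of dependency,'' \textit{Journal of Statistical Planning and Inference}, 138, 3176--3188.
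\item Herskovic, B., Kelly, B., Lustig, H. and Van Nieuwerburgh, S. (2016). ``The common factor in idiosyncratic volatility: quantitative asset pricing implications,'' \textit{Journal of Financial Economics}, 119, 249--283.
\item Ingster, Y.~I. and Suslina, I.~A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, New York: Springer.
\item Lan, W. and Du, L. (2019). ``A factor-adjusted multiple testing procedure with application to mutual fund selection,'' \textit{Journal of Business and Economic Statistics}, 37, 147--157; arXiv:1407.5515.
\item Lei, L. (2026). ``How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR?'' arXiv:2607.14812.
\item Liu, W. and Shao, Q.-M. (2014). ``Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control,'' \textit{Annals of Statistics}, 42, 2003--2025.
\item Shao, Q.-M. (1997). ``Self-normalized large deviations,'' \textit{Annals of Probability}, 25, 285--328.
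\item Storey, J.~D., Taylor, J.~E. and Siegmund, D. (2004). ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach,'' \textit{Journal of the Royal Statistical Society, Series B}, 66, 187--205.
\item Su, W.~J. (2018). ``The FDR-linking theorem,'' arXiv:1812.08965.
\item Wei, Z. (2026). ``Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence,'' arXiv:2611.40273.
\end{description}

\end{document}
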